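\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathrm T}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\lup}{\overline{\lambda}}
\newcommand{\llo}{\underline{\lambda}}

\begin{document}
\title{Sign-Perturbed Sums Estimation of Nonlinear ARX Systems:\\
Strong Consistency and Its Loss under Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sign-Perturbed Sums (SPS) builds exact confidence regions for autoregressive
systems by re-running each candidate model on its own residuals, with signs
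drawn at random. The coverage argument does not use linearity, but the existing
consistency proof does. We study SPS for nonlinear ARX systems of any order that
are linear in their parameters, and show that consistency is decided by Lyapunov
exponents. If the exponent is negative and the number $q$ of excluded ranks
exceeds a constant, the region shrinks almost surely at the rate
$\sqrt{\log n/n}$. No contraction property is needed. If the system is chaotic,
then for every tuning of the method, almost surely, the false parameters that
are accepted for all large $n$ are dense in a ball around the true one. The
limiting radius is then of exact order $q^{-1/2}$, so the number of
perturbations takes the place of the number of data points. For ergodic
first-order systems, and for higher orders under an ergodicity condition on
tangent directions, only the case of a zero exponent remains undecided.
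\end{abstract}

\section{Introduction}

A model fitted to noisy data is of limited use without a statement of its
accuracy. Two things are asked of a confidence region. It should contain the
true parameter with the declared probability at the sample size at hand, and it
should collapse to that parameter as data accumulate. Ellipsoids derived from
the central limit theorem have the second property, but meet the first only
approximately.

The Sign-Perturbed Sums (SPS) method \cite{CCW15} has exact coverage for
symmetric noise of unknown distribution. For regressors independent of the
noise, its strong consistency was proven in \cite{WCC17}, and its sample
complexity was analysed in \cite{SC24}. Autoregression is harder, because a
change in the sign of one noise sample changes all later regressors. One remedy
is to use instrumental variables \cite{Volpe}. Another is to \emph{regenerate}
the output, by feeding the candidate model with sign-perturbed residuals.
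Car\`e, Weyer, Cs\'aji and Campi \cite{CWCC} proved that, for linear ARX systems,
regeneration gives regions that are both exact and strongly consistent.

Regeneration gives exact coverage whenever the noise can be recovered from the
data and the true parameter, and it has been used in this generality
\cite{KVS,Cs16}. It is therefore a natural route to nonlinear dynamics, for
which finite-sample regions have so far been obtained from correlation tests
\cite{DWC}; see also \cite{SKC} for separable nonlinear models. The consistency
proof of \cite{CWCC}, however, needs the regenerated output to depend
continuously on the parameter, uniformly in the sample size, and obtains this
from linearity. Nonlinear systems need not have this property. It is well known
that criteria computed from their simulated trajectories can be very irregular
\cite{Berliner,Wood,Ribeiro}, and conditions of contraction type have been used
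to exclude this \cite{DS}. Irregularity alone does not tell us whether SPS
fails. Indeed, as we shall see, each fixed false parameter is eventually
rejected whatever the Lyapunov exponents are.

This paper determines how far regeneration can be taken. SPS uses $m-1$
regenerated trajectories and accepts a parameter if at least $q$ of them produce
a larger statistic than the data do. Let $\rad_n$ be the largest distance from
the true parameter to a point of the region. For fixed $m$ and $q$ we prove
that, almost surely,
\[
\begin{array}{lll}
\text{negative exponent:}&\rad_n=O\big(\sqrt{\log n/n}\big)
 &\text{for all } q\ge q_0,\\[1mm]
\text{positive exponent:}&c/\sqrt q\le \rad_n\le C/\sqrt q
 \ \text{ for all large } n&\text{for all } q\ge1 .
\end{array}
\]
The condition $q\ge q_0$ cannot be dropped, and it can be met at any confidence
level by increasing $m$. In the chaotic case, consistency is restored by letting
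$m$ grow with $n$. At high confidence levels, however, the rate $n^{-1/2}$
requires of the order of $n$ regenerated trajectories.

The closest precedent that we know of for the negative result is \cite{MN},
where a family of deterministic trajectories is shown to correlate with
independent noise if and only if it has positive entropy. Here the trajectories
are driven by the very signs with which they must correlate, and a single
parameter must serve $q$ of them at once.

\medskip
\noindent\emph{Structure of the paper}\\
Section~\ref{sec:setting} describes the system. Sections~\ref{sec:sps} and
\ref{sec:exact} recall the SPS construction and its coverage. The new results
are in Section~\ref{sec:asym}, and two examples follow in Section~\ref{sec:ex}.
Section~\ref{sec:concl} lists open problems. All proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

\subsection{Data generating system and problem formulation}
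We consider the nonlinear ARX system
\begin{equation}\label{sys}
Y_t=\varphi_t^\T\theta^*+N_t,\qquad
\varphi_t\triangleq\varphi(Y_{t-1},\dots,Y_{t-n_a},U_{t-1})\in\R^d,
\end{equation}
with scalar output $Y_t$, noise $N_t$ and possibly vector-valued input $U_t$.
The function $\varphi$ and the order $n_a\ge1$ are known. The initial conditions
$Y_0,\dots,Y_{1-n_a},U_0$ are deterministic, and $\theta^*$ is an interior point
of a known compact set $\Theta_c\subset\R^d$.

\medskip\noindent
\textbf{Aim:} Decide for which systems \eqref{sys} the SPS region shrinks to
$\theta^*$, and find its size when it does not.

\begin{assumption}\label{a:sym}
Given the input, the joint law of $N_1,\dots,N_n$ is unchanged when any of their
signs are reversed.
\end{assumption}

\subsection{Least-squares estimate (LSE)}
The residuals of a candidate $\theta$ are
$\hat N_t(\theta)\triangleq Y_t-\varphi_t^\T\theta
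=N_t+\varphi_t^\T(\theta^*-\theta)$. The LSE is a root of
$\sum_{t\le n}\varphi_t\hat N_t(\theta)$, and this is the sum that SPS perturbs.

\section{Construction of an Exact Confidence Region}\label{sec:sps}

The algorithm is that of \cite{CWCC}, with $\varphi$ in place of the linear
regressor. Choose integers $m>q\ge1$. Independently of the data, draw
independent fair signs $\alpha_{i,t}$, $i,t\ge1$, and a uniform random
permutation $\pi$ of $\{0,\dots,m-1\}$. Put $\alpha_{0,t}=1$. A candidate
$\theta$ is examined as follows.
\begin{enumerate}
\item For $i=0,\dots,m-1$, start from the observed initial conditions and compute
\begin{align*}
\bar\varphi_{i,t}(\theta)&\triangleq
 \varphi\big(\bar Y_{i,t-1}(\theta),\dots,\bar Y_{i,t-n_a}(\theta),U_{t-1}\big),\\
\bar Y_{i,t}(\theta)&\triangleq
 \bar\varphi_{i,t}(\theta)^\T\theta+\alpha_{i,t}\hat N_t(\theta).
\end{align*}
For $i=0$ this reproduces the observed output.
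\item Form
\[
H_{i,n}(\theta)\triangleq\sum_{t=1}^n\alpha_{i,t}\hat N_t(\theta)
 \bar\varphi_{i,t}(\theta),\qquad
R_{i,n}(\theta)\triangleq\frac1n\sum_{t=1}^n
 \bar\varphi_{i,t}(\theta)\bar\varphi_{i,t}(\theta)^\T,
\]
and $S_i(\theta)\triangleq R_{i,n}(\theta)^{-1/2}H_{i,n}(\theta)/n$, using the
pseudoinverse if necessary.
\item Accept $\theta$ if at least $q$ of the numbers $\|S_i(\theta)\|$, $i\ge1$,
exceed $\|S_0(\theta)\|$, with ties decided by $\pi$.
\end{enumerate}
The region $\widehat\Theta_n$ is the set of accepted $\theta\in\Theta_c$.

\section{Exact Confidence}\label{sec:exact}

The following statement is not new. The proof of \cite[Theorem~1]{CWCC} applies
without change, and we recall it in Appendix~\ref{p:exact}.

\begin{theorem}\label{t:exact}
Under Assumption~\ref{a:sym}, $\PP\{\theta^*\in\widehat\Theta_n\}=1-q/m$ for
every $n$.
\end{theorem}

\section{Asymptotic Results}\label{sec:asym}

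Let $B_r(\theta)$ be the closed Euclidean ball of radius $r$ around $\theta$, and
let
\[
\rad_n\triangleq\sup\{\|\theta-\theta^*\|:\theta\in\widehat\Theta_n\},
\]
with $\rad_n=0$ if the region is empty. As in \cite{CWCC}, SPS is
\emph{strongly consistent} if $\rad_n\to0$ with probability one (w.p.1).

\subsection{Assumptions}
The state that we use consists of the next prediction and the last $n_a-1$
outputs. Let $e_1,\dots,e_{n_a}$ be the coordinate vectors of $\R^{n_a}$, and put
\begin{align*}
F_\theta(y,u)&\triangleq\big(\varphi(y,u)^\T\theta,\;y_1,\dots,y_{n_a-1}\big),\\
x_{i,t}(\theta)&\triangleq
 F_\theta\big((\bar Y_{i,t}(\theta),\dots,\bar Y_{i,t-n_a+1}(\theta)),U_t\big).
\end{align*}
Then
\begin{equation}\label{state}
x_{i,t}(\theta)=F_\theta\big(x_{i,t-1}(\theta)
 +\alpha_{i,t}\hat N_t(\theta)e_1,\,U_t\big),
\end{equation}
and the true state $x_t\triangleq x_{0,t}(\theta^*)$ obeys
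$x_t=F_{\theta^*}(x_{t-1}+N_te_1,U_t)$. The next three assumptions are in force
from now on.

\begin{assumption}[noise and input]\label{a:noise}
$\{N_t\}$ and $\{U_t\}$ are bounded i.i.d.\ sequences, independent of each other.
The noise has a bounded symmetric density whose support contains $0$.
\end{assumption}

\begin{assumption}[smoothness, excitation, boundedness]\label{a:reg}
The function $\varphi$ is of class $C^2$. For each $a\ne0$ and Lebesgue-almost
every $y$, we have $a^\T\varphi(y,U_1)\ne0$ w.p.1. There is a compact set $\X$
that contains all $x_{i,t}(\theta)$, $\theta\in\Theta_c$, and satisfies
$F_{\theta^*}(x+ve_1,u)\in\X$ for all $x\in\X$ and all $(v,u)$ in the support of
$(N_1,U_1)$.
\end{assumption}

Such a set $\X$ exists, for instance, if $\varphi$ is bounded, or if the models
are uniformly stable linear ones plus a bounded nonlinearity.

\begin{assumption}[no sudden merging]\label{a:nd}
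There are $s_0\in(0,1)$ and $C$ such that, for all $\theta$ near $\theta^*$ and
all $x\neq x'$ in a neighbourhood of $\X$,
\[
\E\,\|F_\theta(x+N_1e_1,U_1)-F_\theta(x'+N_1e_1,U_1)\|^{-s_0}
 \le C\|x-x'\|^{-s_0}.
\]
\end{assumption}

Let $\Phi_\ell(x)$ be the state of the true system after $\ell$ steps from
$x_0=x$, and let $J_\ell(x)$ be its Jacobian in $x$. The \emph{upper and lower
Lyapunov exponents} are
\[
\lup\triangleq\lim_{\ell\to\infty}\frac1\ell\sup_{x\in\X}\E\log\|J_\ell(x)\|,
\qquad
\llo\triangleq\lim_{\ell\to\infty}\frac1\ell
 \inf_{x\in\X,\ \|w\|=1}\E\log\|J_\ell(x)w\|.
\]
The limits exist by subadditivity and superadditivity, and $\llo\le\lup$. Both
refer to the true system only. We call the system \emph{chaotic} if $\llo>0$.
The next proposition collects standard sufficient conditions. Part (b) is in the
spirit of \cite{FK}.

\begin{proposition}\label{prop}
Let $f(y,u)\triangleq\varphi(y,u)^\T\theta^*$.
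\begin{enumerate}
\item[(a)] Assumption~\ref{a:nd} follows from the preceding ones if
$\partial f/\partial y_{n_a}$ never vanishes. It also follows if $n_a=1$,
$\varphi$ is real-analytic, and $f(\cdot,u)$ is neither constant nor periodic for
any $u$ in the support of $U_1$.
\item[(b)] If the Markov chain formed by $\Phi_t(x)\in\X$ and the line through
$J_t(x)w$ has only one stationary law, then $\llo=\lup$. For $n_a=1$ this asks
only that the state have one stationary law on $\X$.
\end{enumerate}
\end{proposition}

\subsection{Strong consistency}

\begin{theorem}[Strong Consistency]\label{t:cons}
If $\lup<0$, there are constants $q_0$ and $C$ such that, for all $m>q\ge q_0$,
w.p.1,
\[
\rad_n\le C\sqrt{\log n/n}\qquad\text{for all large } n .
\]
\end{theorem}

The system may expand strongly in parts of its state space, and $\Theta_c$ may
contain chaotic models. What matters is the exponent at $\theta^*$.

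\begin{theorem}[Loss of Consistency]\label{t:chaos}
If $\llo>0$, there is a constant $c>0$ such that, for all $m>q\ge1$, w.p.1, the
closure of
\[
\bigcup_{\bar n=1}^\infty\ \bigcap_{n=\bar n}^\infty\widehat\Theta_n
\]
contains the ball $B_{c/\sqrt q}(\theta^*)$.
\end{theorem}

\begin{corollary}
Suppose that $\llo=\lup=\lambda\ne0$, and fix a rational confidence level
$p\in(0,1)$. Then SPS is strongly consistent for some $m,q$ with $1-q/m=p$ if and
only if $\lambda<0$.
\end{corollary}

The false parameters in Theorem~\ref{t:chaos} depend on the realisation. Each
fixed $\theta\ne\theta^*$ is eventually rejected w.p.1, so the volume of
$\widehat\Theta_n$ tends to zero (Appendix~\ref{p:prelim}). The failure is
therefore invisible on a fixed grid. It does affect every guaranteed interval for
a coefficient and every outer ellipsoid, since the convex hull of
$\widehat\Theta_n$ eventually contains $B_{c/(2\sqrt q)}(\theta^*)$.

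\subsection{Asymptotic size}

\begin{theorem}[Asymptotic Size]\label{t:size}
The following statements hold with constants that do not depend on $n$, $m$
or $q$.
\begin{enumerate}
\item[(a)] Whatever the exponents, and for any deterministic sequences
$m_n>q_n\ge1$, w.p.1,
\[
\rad_n^2\le C\left(\frac1{q_n}+\frac{\log(n\,m_n)}{n}\right)
 \qquad\text{for all large } n.
\]
\item[(b)] There is $C_0$ with the following property. For each
$\Lambda>\max(\lup,0)$ there is $q_0$ such that, for all $m>q\ge q_0$, w.p.1,
$\limsup_n\rad_n^2\le C_0\,d\Lambda/q$.
\item[(c)] If $\llo>0$, there is $c>0$ such that
$\PP\{\rad_n\ge c/\sqrt q\}\ge c$ whenever $q\le c\min(m,n)$.
\end{enumerate}
\end{theorem}

By (a), the order $q^{-1/2}$ in Theorem~\ref{t:chaos} is exact, and at a fixed
confidence level any $m_n\to\infty$ with $\log m_n=o(n)$ restores strong
consistency. By (b), the limiting radius is $o(q^{-1/2})$ when $\lup=0$. By (c),
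at confidence levels above $1-c$, a chaotic system cannot have $\rad_n$ of order
$n^{-1/2}$ unless $q$ is at least of order $n$.

\subsubsection{Comment on the proofs}
If nearby trajectories separate at rate $\lambda>0$, then a ball of parameters
produces about $e^{d\lambda n}$ different trajectories. For one parameter, the
probability that $q$ given norms $\|S_i\|$ all exceed $\varepsilon$ is about
$e^{-cq\varepsilon^2n}$. This suggests a radius of order $\sqrt{d\lambda/q}$.

Two kinds of dependence stand between this count and a proof. First, all
trajectories share the noise magnitudes, so they are independent only given the
data. For the upper bounds we show that averaging over the signs alone already
produces the Lyapunov exponent, from every initial state (Lemma~\ref{l:quench}).
Second, all parameters share the signs, so they are not independent trials. For
the lower bounds we construct a false parameter by repeated selection, and show
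that chaos renews the diversity which selection uses up (Lemma~\ref{l:steer}).

\section{Examples}\label{sec:ex}

\paragraph{An explicit threshold.}
Consider
\[
Y_t=a^*Y_{t-1}+b^*\sin Y_{t-1}+c^*U_{t-1}+N_t,
\]
with $N_t$ uniform on $[-\pi,\pi]$, $U_t$ uniform on $[-1,1]$,
$0<|a^*|\le|b^*|$, and $\Theta_c\subset\{|a|<1\}$. The assumptions hold by
Proposition~\ref{prop}(a). For every $x$,
\[
\E\log|a^*+b^*\cos(x+N_1)|=\log(|b^*|/2),
\]
so $\llo=\lup=\log(|b^*|/2)$. Thus SPS is strongly consistent for all large $q$
if $|b^*|<2$, and for no $q$ if $|b^*|>2$. Its coverage is exact in both cases.

\paragraph{A small $q$ can fail without chaos.}
Take no input, $\varphi(y)=200y/(1+10^4y^2)$, $\theta^*=3$, $\Theta_c=[2,4]$, and
$N_t$ uniform on $[-1,1]$. Choose $Y_0$ with $\varphi(Y_0)=0.1$. Since
$|\varphi'(y)|\le0.02/y^2$, we have $\lup\le\log0.06+2<0$.

With probability $0.02$, both $\alpha_{1,1}=-1$ and $N_1\in[0.41,0.49]$. On this
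event, $\bar Y_{1,1}(\theta)=(2\theta-3)/10-N_1$ maps a closed subinterval of
$[3.5,4]$ onto $I=[-0.01,0.01]$. For $\theta\in[3.5,4]$ we have
$|\hat N_t(\theta)|\le2$, and $\varphi(\pm0.01)=\pm1$. Hence, if $\bar Y_{1,t}$
maps a closed interval of such $\theta$ onto $I$, then $\bar Y_{1,t+1}$ maps a
closed subinterval onto $I$. So some $\theta\in[3.5,4]$ has
$|\bar Y_{1,t}(\theta)|\le0.01$ for all $t\ge1$.

Now $n\|S_i\|^2$ is the squared length of the projection of
$(\alpha_{i,t}\hat N_t)_{t\le n}$ on $(\bar\varphi_{i,t})_{t\le n}$. For this
$\theta$, therefore,
\[
\|S_1\|^2\ge\frac1n\sum_{t=1}^n\hat N_t^2-10^{-4},\qquad
\|S_0\|^2=\frac1n\sum_{t=1}^n\hat N_t^2-\frac13+o(1),
\]
where $1/3$ is the limit of the least-squares residual variance. With $q=1$,
this $\theta$ is accepted for all large $n$.

\section{Concluding Remarks and Open Problems}\label{sec:concl}

Regeneration remains consistent well beyond linear and contractive systems, and
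it fails once the system is chaotic. In the chaotic regime the accuracy of SPS is
limited by the number of simulations, however long the data record is.

Several cases are not settled here. We do not decide consistency when
$\llo\le0\le\lup$. Our conditions on the noise and the input are stronger than
those of the linear theory, and in particular they exclude unbounded noise. The
smallest admissible $q_0$, the best constant in the law $q^{-1/2}$, and the
limiting shape of the region when $\lup<0$ are also open.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{t:exact}: exact confidence}\label{p:exact}
At $\theta^*$, each $S_i$, $i\ge0$, is the same function of the input and of
$(\alpha_{i,t}N_t)_{t\le n}$. Given the input and $(|N_t|)_{t\le n}$, these $m$
vectors are i.i.d. With random tie-breaking, the rank of $\|S_0\|$ is therefore
uniform on $\{1,\dots,m\}$.\qed

\subsection{Preliminaries and proof of Theorem \ref{t:size}(a)}\label{p:prelim}

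Let $\F_t$ be generated by the noise, input and signs up to time $t$. By
\emph{data} we mean the noise and input sequences. Positive constants $c,C$ may
change from line to line. They may depend on the system and on quantities already
fixed, but not on $n,m,q$. An $\varepsilon$-net of a bounded subset of $\R^k$ is
taken inside that subset and has at most $C\varepsilon^{-k}$ points. Radii $r$
are always so small that $B_r(\theta^*)\subset\Theta_c$.

We record three facts. First, all signals are bounded. In particular
$\|\hat N_t(\theta)\bar\varphi_{i,t}(\theta)\|\le b_0$ for a constant $b_0$. There
is $L\ge2$ such that $\bar\varphi_{i,t}$ and $H_{i,t}$ are $L^t$-Lipschitz on
$\Theta_c$, and $\Phi_t$ is $L^t$-Lipschitz on $\X$.

Second, let $\Psi(x,\theta)$ be the result of $\ell$ consecutive steps of
\eqref{state}, started at $x$. Then $\Psi(\cdot,\theta^*)$ is $\Phi_\ell$ driven by
the noise $\alpha_{i,t}N_t$, which has the same law as the true noise. For
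$x,x'\in\X$ and $\theta,\theta'\in B_r(\theta^*)$, Taylor's formula gives
\begin{multline}\label{taylor}
\big\|\Psi(x',\theta')-\Psi(x,\theta)-J_\ell(x)(x'-x)
 -\partial_\theta\Psi(x,\theta^*)(\theta'-\theta)\big\|\\
\le C_\ell\,(r+\|x'-x\|)\,(\|x'-x\|+\|\theta'-\theta\|),
\end{multline}
where $\|\partial_\theta\Psi\|\le C_\ell$ and $C_\ell$ is deterministic.

Third, Assumption~\ref{a:nd}, Fatou's lemma and iteration give
\begin{equation}\label{neg}
\E\|J_\ell(x)w\|^{-s_0}\le C^\ell\qquad(x\in\X,\ \|w\|=1).
\end{equation}
The matrix $J_1$ is a companion matrix, so $|\det J_1|=\|J_1e_{n_a}\|$. We shall
also use $\log(1+z)\le z^{s_0}/s_0$ for $z\ge0$.

The first lemma is a small-ball argument of the kind used in \cite{Simch}.

\begin{lemma}\label{l:pe}
There is $\rho>0$ such that, for large $n$, with probability at least $1-e^{-n}$,
$R_{i,n}(\theta)\succeq\rho I$ for all $\theta\in\Theta_c$ and $0\le i\le e^n$.
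\end{lemma}
\begin{proof}
Given $\F_t$, the vector $(\bar Y_{i,t+1}(\theta),\dots,\bar Y_{i,t+n_a}(\theta))$
has a uniformly bounded density on a fixed bounded set, and it is independent of
$U_{t+n_a}$. By Assumption~\ref{a:reg} and compactness of the unit sphere,
\[
\PP\{|a^\T\bar\varphi_{i,t+n_a+1}(\theta)|\le2\varepsilon\mid\F_t\}
 \le\omega(\varepsilon)\qquad(\|a\|=1),
\]
where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Consider the
$k=\lfloor(n-1)/n_a\rfloor$ times $n_a+1,2n_a+1,\dots$. The probability that this
event occurs for at least half of them is at most $(2\sqrt{\omega(\varepsilon)})^k$.
Take a union over $i$ and over an $L^{-2n}$-net of pairs $(\theta,a)$. It has at
most $e^{Cn}$ terms, with $C$ independent of $\varepsilon$, so its probability is
below $e^{-n}$ if $\varepsilon$ is small. Outside it,
$a^\T R_{i,n}(\theta)a\ge\varepsilon^2k/(2n)$ for all $i,\theta,a$.
\end{proof}

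\begin{lemma}\label{l:sums}
For each $\theta\in\Theta_c$, each finite set $I$ of indices $i\ge1$, and $z>0$,
\[
\PP\Big\{\sum_{i\in I}\|H_{i,n}(\theta)\|^2>4b_0^2n\,(d|I|+z)\Big\}\le e^{-z}.
\]
The same bound holds for $I=\{0\}$ and $\theta=\theta^*$.
\end{lemma}
\begin{proof}
By Hoeffding's lemma, applied step by step, the stacked vector $H$ satisfies
$\E e^{a^\T H}\le e^{b_0^2n\|a\|^2/2}$. Averaging over a centred Gaussian $a$ with
covariance $(2b_0^2n)^{-1}$ times the identity gives
$\E\exp(\|H\|^2/(4b_0^2n))\le2^{d|I|/2}$. Apply Markov's inequality.
\end{proof}

We have the identity
\begin{equation}\label{S0}
S_0(\theta)=R_{0,n}^{1/2}(\theta^*-\theta)+S_0(\theta^*).
\end{equation}
By the two lemmas, w.p.1 and for large $n$, we have
$\|S_0(\theta^*)\|\le C\sqrt{\log n/n}$ and, for all $\theta\in\Theta_c$ and
$i\le e^n$,
\begin{equation}\label{key}
\|S_i(\theta)\|\ge\|S_0(\theta)\|\quad\Longrightarrow\quad
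\|\theta-\theta^*\|\le\frac{\|H_{i,n}(\theta)\|}{\rho n}+C\sqrt{\frac{\log n}{n}} .
\end{equation}
Next, let $\mathcal N_n\subset\Theta_c$ be deterministic finite sets and let
$1\le k_n<m_n$. Use Lemma~\ref{l:sums} with
$z=\log|\mathcal N_n|+k_n\log m_n+2\log n$. By a union bound and the
Borel--Cantelli lemma, w.p.1 and for large $n$, for each $\theta\in\mathcal N_n$,
every set of $k_n$ indices in $\{1,\dots,m_n-1\}$ contains an $i$ with
\begin{equation}\label{net}
\frac{\|H_{i,n}(\theta)\|^2}{n^2}\le4b_0^2
 \left(\frac{\log|\mathcal N_n|}{k_n\,n}+\frac{d+\log m_n+2\log n}{n}\right).
\end{equation}

\paragraph{Proof of Theorem \ref{t:size}(a).}
The bound is trivial if $m_n>e^n$. Otherwise take an $L^{-n}$-net, so that
$\log|\mathcal N_n|\le Cn$, and take $k_n=q_n$. An accepted parameter satisfies
the left side of \eqref{key} for $q_n$ indices. Moving it to the net changes each
$H_{i,n}$ by at most $1$. Now apply \eqref{net}.\qed

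\medskip
With a one-point set $\mathcal N_n$, the same argument shows that for fixed $m$
each $\theta\ne\theta^*$ is eventually rejected w.p.1. By Fubini's theorem and
dominated convergence, the volume of $\widehat\Theta_n$ tends to zero w.p.1.

\subsection{Proof of Theorems \ref{t:cons} and \ref{t:size}(b)}

\subsubsection{Outline of the proof}
We want to apply \eqref{net} with a much coarser net. For this, all but a bounded
number of trajectories must be insensitive to $\theta$ at each net point. Since
the trajectories are independent only given the data, we need an estimate of
$\log\|J_\ell\|$ in which only the signs are averaged and the initial state may
depend on the data. This is Lemma~\ref{l:quench}. It rests on
Lemma~\ref{l:escape}, which is used to show that from any state some string of
signs leads out of a given thin set.

\subsubsection{Averaging over the signs}
For a string $\alpha\in\{\pm1\}^k$, let $\Phi^\alpha_t$ and $J^\alpha_t$ be
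$\Phi_t$ and $J_t$ driven by the noise $\alpha_1N_1,\alpha_2N_2,\dots$. Call the
$2^k$ points $\Phi_k^\alpha(x)$ the \emph{descendants} of $x$. Call a time $t$
\emph{$\delta$-singular for $x$} if, for some $\alpha$, the Jacobian of the $t$th
step has determinant of modulus less than $\delta$. We write $\E_\alpha$ for the
average over the signs with the data fixed.

\begin{lemma}\label{l:escape}
Let $K\ge1$ be an integer, $k\ge Kn_a^2$ and $\delta>0$. There is $C$ such that,
for all $x\in\X$ and all Borel sets $E\subset\R^{n_a}$,
\[
\PP\{\text{no $t\le k$ is $\delta$-singular for $x$, and all descendants of $x$
lie in } E\}\le C\,\mathrm{vol}(E)^K .
\]
\end{lemma}
\begin{proof}
Fix $x$ and data for which no $t\le k$ is $\delta$-singular. We find strings
$\alpha^1,\dots,\alpha^K$ for which the map
\begin{equation}\label{subm}
(N_1,\dots,N_k)\mapsto\big(\Phi_k^{\alpha^1}(x),\dots,\Phi_k^{\alpha^K}(x)\big)
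\end{equation}
has a surjective derivative at these data. We have
\[
\frac{\partial\Phi_k^\alpha}{\partial N_t}=\alpha_tJ_k^\alpha w_t^\alpha,
\qquad w_t^\alpha\triangleq(J_{t-1}^\alpha)^{-1}e_1,
\]
and $w_t^\alpha$ depends only on the signs before time $t$. For $j<n_a$, a product
of $j$ companion matrices sends $e_1$ to a vector whose last nonzero entry is in
position $j+1$. Hence any $n_a$ consecutive vectors $w_t^\alpha$ span $\R^{n_a}$.

Since each $J^\alpha_k$ is invertible, it suffices that the columns
$(\alpha^j_tw_t^{\alpha^j})_{j\le K}$, $t\le k$, span $\R^{Kn_a}$. Choose the signs
in order of time, making the new column independent of the earlier ones whenever
possible. If this is impossible at time $t$, compare two choices that differ only
in $\alpha^j_t$. This shows that the current span contains
$(0,\dots,w_t^{\alpha^j},\dots,0)$ for each $j$. If it is impossible at $n_a$
consecutive times, the span is therefore the whole space. So the rank grows at
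least once every $n_a$ steps until it is full, which takes at most $Kn_a^2$ steps.

By the inverse function theorem with parameters, the point formed by $x$, the
inputs and the noise has a product neighbourhood with the following property.
For each $x$ and each input in it, the noise values in it that \eqref{subm} maps
into $E^K$ have volume at most $C\,\mathrm{vol}(E)^K$. The points with $x\in\X$,
data in their support and no $\delta$-singular time form a compact set. Cover it
by finitely many such neighbourhoods and use the bound on the noise density.
\end{proof}

\begin{lemma}\label{l:quench}
For each $\lambda_1>\lup$ there are $\ell\ge1$ and $\eta>0$ such that
\[
\E\,\sup_{x\in\X}\E_\alpha\log\big(\eta+\|J^\alpha_\ell(x)\|\big)<\lambda_1\ell .
\]
\end{lemma}
\begin{proof}
Fix $\lambda_0\in(\lup,\lambda_1)$. By the definition of $\lup$ and \eqref{neg},
there are $\ell$ and $\eta$ with
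$\sup_x\E\log(\eta+\|J_\ell(x)\|)\le\lambda_0\ell$. Let $G_T(x)$ be the sum of the
bounded terms $\log(\eta+\|J_\ell\|)$ over the first $T$ blocks of length $\ell$ of
the trajectory $\Phi^\alpha_t(x)$. Put
\[
W_T(x)\triangleq\E_\alpha G_T(x),\qquad Z_T\triangleq\sup_{x\in\X}W_T(x).
\]
The sequence $Z_T$ is subadditive over i.i.d.\ data. By Kingman's theorem, $Z_T/T$
converges w.p.1 and in mean to a constant $z_\infty$. Since
$G_T\ge\log(\eta^T+\|J^\alpha_{T\ell}\|)$, the lemma follows, with $T\ell$ and
$\eta^T$ in place of $\ell$ and $\eta$, once we show $z_\infty\le\lambda_0\ell$.
Suppose instead that $z_\infty=\lambda_0\ell+4\tau$ with $\tau>0$.

\emph{Step 1: the bad states form a thin set.} Let
$A_T\triangleq\{x\in\X:W_T(x)>(z_\infty-\tau)T\}$. For fixed $x$, Azuma's
inequality gives $\E(G_T(x)-(\lambda_0\ell+\tau)T)^+\le CTe^{-cT}$. By the
inequalities of Jensen and Markov,
\[
\PP\{W_T(x)>(\lambda_0\ell+2\tau)T\}\le Ce^{-cT}.
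\]
Put $\varepsilon=L^{-2T\ell}$. Moving $x$ by $\varepsilon$ within $\X$ changes
$W_T$ by $o(1)$. Define $\kappa>0$, independent of $T$, by
$\varepsilon^\kappa=e^{-cT/2}$. Counting points of an $\varepsilon$-net, we see
that, with probability tending to one, $A_T$ is covered by
$\varepsilon^{\kappa-n_a}$ balls of radius $\varepsilon$.

\emph{Step 2: there are few singular times.} Fix integers $K>n_a/\kappa$ and
$b>n_a/s_0$, and a multiple $k$ of $\ell$ with $k\ge Kn_a^2$. Divide the first $bk$
times into $b$ windows of length $k$. If a time $t\le bk$ is $\delta$-singular for
$x$, it is $C\delta$-singular for the nearest point of a $\delta$-net. For a fixed
net point, \eqref{neg} and a union over strings show that this has probability at
most $C\delta^{s_0}$, given the data before $t$. Hence the probability that some
$x\in\X$ has $b$ or more $\delta$-singular times is at most $C\delta^{bs_0-n_a}$.
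Fix $\delta$ so that this is below $1/4$. Outside this event, every $x$ has a
window free of $\delta$-singular times.

\emph{Step 3: escape.} Let $A_T^{(j)}$ and $Z_T^{(j)}$ be $A_T$ and $Z_T$ computed
from the data after window $j$. They are independent of the data in that window.
Suppose that some state at the start of window $j$ has no $\delta$-singular time
in it, and that all its descendants lie in $A_T^{(j)}$. For large $T$, the nearest
point of the $\varepsilon$-net then has no $(\delta/2)$-singular time, and its
descendants lie within $L^k\varepsilon$ of $A_T^{(j)}$. On the event of Step 1 this
neighbourhood has volume at most $C\varepsilon^\kappa$. By Lemma~\ref{l:escape},
the probability of all this is at most $C\varepsilon^{K\kappa-n_a}+o(1)\to0$.

So, with probability at least $1/2$ for large $T$, every $x\in\X$ admits a
$j\le b$ and a string of $jk$ signs that leads outside $A_T^{(j)}$. Averaging over
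the first $jk$ signs gives
\[
W_T(x)\le2^{-jk}(z_\infty-\tau)T+(1-2^{-jk})Z_T^{(j)}+C .
\]
Each $Z_T^{(j)}/T$ tends to $z_\infty$. Hence
$Z_T/T\le z_\infty-2^{-bk}\tau+o(1)$ on these events, which contradicts
$Z_T/T\to z_\infty$.
\end{proof}

\subsubsection{Proof}
Choose $\lup<\lambda_1<\lambda_2$. For Theorem~\ref{t:cons} take $\lambda_2=0$. For
Theorem~\ref{t:size}(b) take $0<\lambda_2<\lambda_3<\Lambda$. Let $\ell,\eta$ be
given by Lemma~\ref{l:quench}, and fix $r$ with $2C_\ell r\le\eta$. By
Theorem~\ref{t:size}(a), if $q$ exceeds a constant, then w.p.1
$\widehat\Theta_n\subset B_r(\theta^*)$ for large $n$.

For $\theta\in B_r(\theta^*)$, let
$g_{i,k}(\theta)\triangleq\log(\eta+\|J_\ell(x_{i,(k-1)\ell}(\theta))\|)$, where
$J_\ell$ is driven by the values of $\alpha_{i,t}N_t$ and $U_t$ in the $k$th block.
Put
\[
\Gamma_i(\theta)\triangleq\max_{0\le j\le k\le\lceil n/\ell\rceil}\
 \sum_{j<l\le k}g_{i,l}(\theta).
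\]
Given all the data and the earlier signs, the mean of $g_{i,k}$ is at most the
supremum $h_k$ in Lemma~\ref{l:quench}, evaluated on block $k$. The $h_k$ are
bounded and i.i.d., with mean below $\lambda_1\ell$. By an exponential moment
bound, with probability at least $1-n^{-2}$ the data satisfy
\[
\sum_{j<l\le k}h_l\le\lambda_1\ell(k-j)+C\log n\qquad\text{for all } j\le k\le n.
\]
For such data, Hoeffding's lemma gives an $s>0$ such that
\begin{equation}\label{wild}
\PP\{\Gamma_i(\theta)>\lambda_2(n+\ell)+C\log n+z\mid\text{data}\}
 \le n^2e^{-sz}\qquad(z>0).
\end{equation}

Call $i$ \emph{sensitive} at $\theta$ if $\Gamma_i(\theta)>y_n$. For
Theorem~\ref{t:cons} take $y_n=(C+3/s)\log n$, with $C$ as in \eqref{wild}. For
Theorem~\ref{t:size}(b) take $y_n=\lambda_3n$. In both cases \eqref{wild} bounds
the conditional probability of being sensitive by $e^{-cy_n}$ for large $n$. Let
$\mathcal N_n$ be an $n^{-3}e^{-y_n}$-net of $B_r(\theta^*)$, so that
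\[
\log|\mathcal N_n|\le d\,y_n+C\log n .
\]
Given the data, the trajectories are independent. The conditional probability
that some net point has $q_1$ sensitive indices is therefore at most
$|\mathcal N_n|\,2^me^{-cq_1y_n}$. This is summable in $n$ for a constant $q_1$ that
does not depend on $m$. So, w.p.1 and for large $n$, each net point has fewer than
$q_1$ sensitive indices.

Let $\theta'\in B_r(\theta^*)$, let $\theta$ be the nearest net point, and suppose
that $i$ is not sensitive at $\theta$. By \eqref{taylor}, the distances
$d_k\triangleq\|x_{i,k\ell}(\theta')-x_{i,k\ell}(\theta)\|$ satisfy
\[
d_k\le e^{g_{i,k}(\theta)}d_{k-1}+C\|\theta'-\theta\|
 \qquad\text{as long as } d_{k-1}\le r,
\]
and $d_0\le C\|\theta'-\theta\|$. By induction,
$d_k\le C(k+1)e^{y_n}\|\theta'-\theta\|\le Cn^{-2}$ for all
$k\le\lceil n/\ell\rceil$. Hence $\|H_{i,n}(\theta')-H_{i,n}(\theta)\|\le1$ for
large $n$.

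If $\theta'$ is accepted and $q>q_1$, then at least $q-q_1$ indices satisfy the
left side of \eqref{key} at $\theta'$ and are not sensitive at $\theta$. By
\eqref{net} with $k_n=q-q_1$, for large $n$,
\[
\rad_n\le\frac{2b_0}{\rho}\sqrt{\frac{d\,y_n}{(q-q_1)\,n}}+C\sqrt{\frac{\log n}{n}} .
\]
The first choice of $y_n$ gives Theorem~\ref{t:cons}. The second gives
Theorem~\ref{t:size}(b) with $C_0=4b_0^2/\rho^2$, since
$\lambda_3/(q-q_1)\le\Lambda/q$ for large $q$.\qed

\subsection{Proof of Theorems \ref{t:chaos} and \ref{t:size}(c)}

\subsubsection{Outline of the proof}
Assume $\llo>0$. Lemma~\ref{l:repel} shows that the trajectories of two parameters
repel each other. In Lemma~\ref{l:steer} we carry a probability measure on the
parameters and, after each block of time, keep only the part of it on which a
chosen combination of the perturbed sums has grown most. Repulsion keeps the
survivors spread out, so every block brings a gain. We then choose the
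combinations adaptively, as in Blackwell's approachability theorem
\cite{Blackwell}, to make all $q$ sums grow together.

\subsubsection{Repulsion and selection}
A negative power of the distance is a standard Lyapunov function for two
trajectories of one random system \cite{BS,DKK}. Here the trajectories belong to
different parameters, and Step 3 below shows that the difference of the
parameters sets off their separation.

\begin{lemma}\label{l:repel}
There are $K\ge1$, $s,\gamma\in(0,1)$ and $r,C>0$ with the following property. For
$i\ge1$ and distinct $\theta,\theta'\in B_r(\theta^*)$, the variables
\[
V_{i,t}(\theta,\theta')\triangleq
 \max\big(\|x_{i,t}(\theta')-x_{i,t}(\theta)\|,\;K\|\theta'-\theta\|\big)^{-s}
\]
satisfy $\E[V_{i,t+j}\mid\F_t]\le C\gamma^jV_{i,t}+C$ for all $t,j\ge0$.
\end{lemma}
\begin{proof}
Write $\Delta_t=x_{i,t}(\theta')-x_{i,t}(\theta)$, $\delta=\|\theta'-\theta\|$,
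$D_t=\max(\|\Delta_t\|,K\delta)$ and $V_t=D_t^{-s}$.

\emph{Step 1: one time step.} With $C$ independent of $K$,
\begin{equation}\label{onestep}
D_{t+1}\le CD_t,\qquad \E[(D_{t+1}/D_t)^{-s_0}\mid\F_t]\le C .
\end{equation}
The first bound follows from Lipschitz continuity. The second is trivial if
$\|\Delta_t\|<K\delta$. Otherwise apply one step of \eqref{state}, with the
parameter $\theta$, to both states. The two results differ by at most
$\|\Delta_{t+1}\|+C\delta\le CD_{t+1}$. Given $\alpha_{i,t+1}$, this step uses the
noise $\alpha_{i,t+1}N_{t+1}$ after a common shift of the states by $O(r)$, so
Assumption~\ref{a:nd} applies.

\emph{Step 2: the case $\|\Delta_t\|\ge K\delta$.} Choose $\ell$ with
$\E\log\|J_\ell(x)w\|\ge2$ for all $x\in\X$ and all unit $w$. Put
$X=D_{t+\ell}/D_t$, and let $\varepsilon>0$. By \eqref{taylor}, if $K$ is large and
$r,r_1$ are small, then on $\{K\delta\le\|\Delta_t\|\le r_1\}$,
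\[
X\ge\|J_\ell(x_{i,t}(\theta))w\|-\varepsilon,\qquad w=\Delta_t/\|\Delta_t\|.
\]
Thus $\log X\ge\log\|J_\ell w\|-(\varepsilon/X)^{s_0}/s_0$. By \eqref{onestep}, a
small $\varepsilon$ gives $\E[\log X\mid\F_t]\ge1$. Fix $K$ and $r_1$ accordingly.
By \eqref{onestep} again, $|\log X|$ has a bounded exponential moment, so for a
small $s\in(0,s_0)$,
\[
\E[X^{-s}\mid\F_t]\le1-s+Cs^2\le1-s/2 .
\]
If $\|\Delta_t\|>r_1$, then $\E[V_{t+\ell}\mid\F_t]\le C$. Hence
\begin{equation}\label{above}
\E[V_{t+\ell}\mid\F_t]\le(1-s/2)V_t+C\qquad\text{on }\{\|\Delta_t\|\ge K\delta\}.
\end{equation}
On the complement, $V_t$ has its largest possible value. So
$\E[V_{t+\ell}\mid\F_t]\le V_t+C$ in all cases.

\emph{Step 3: the case $\|\Delta_t\|<K\delta$.} We claim that, after reducing $r$,
there are a multiple $T$ of $\ell$ and $p_0>0$ such that
\begin{equation}\label{floor}
\PP\{\|\Delta_{t+T}\|\ge2K\delta\mid\F_t\}\ge p_0\qquad\text{on }\{\|\Delta_t\|<K\delta\}.
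\end{equation}
Count time from $t$. Put $h=(\theta'-\theta)/\delta$ and $\bar x_0=x_{i,t}(\theta)$,
and let $\bar x_1,\bar x_2,\dots$ follow the true dynamics with the sign-perturbed
noise. By \eqref{taylor} for $T$ steps, $\Delta_{t+T}/\delta$ differs by $O(r)$ from
\[
\Omega\triangleq J_T(\bar x_0)\Delta_t/\delta+\partial_\theta\Psi(\bar x_0,\theta^*)h .
\]
It suffices to find, for every initial condition, signs and a data path in the
support for which $\|\Omega\|>4K$. Indeed, by uniform continuity, all data paths
within a fixed distance of that one give $\|\Omega\|>3K$ with the same signs. Since
the support is compact, they have probability bounded below.

Let $j=n_a+1$. Take $N_j=0$, and take all signs except the $j$th equal to $+1$. The
two values of the $j$th sign give the same true trajectory and the same $\bar x$.
They affect $\Omega$ only through the derivative $\mp\varphi_j^\T h$ of
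$\pm\hat N_j(\theta)$ in the direction $h$. So the two values of $\Omega$ differ by
$2J_{T-j}(\bar x_j)w$, where
\[
w\triangleq(\varphi_j^\T h)\,\partial_yF_{\theta^*}(\bar x_{j-1},U_j)\,e_1 .
\]
We check that $w\ne0$ for almost all values of the other data. The first factor is
nonzero by Assumption~\ref{a:reg}, as in Lemma~\ref{l:pe}. If $n_a\ge2$, the second
entry of $\partial_yF_{\theta^*}e_1$ equals $1$. If $n_a=1$, Assumption~\ref{a:nd}
gives $\partial_yF_{\theta^*}(x+N_1,U_1)\ne0$ w.p.1 for all $x$ near $\X$. Since $0$
is in the support of $N_1$, Fubini's theorem gives
$\partial_yF_{\theta^*}(y,U_j)\ne0$ w.p.1 for almost every $y\in\X$. Moreover
$\bar x_{j-1}$ has a density, as the image of the noise under a map whose
derivative is nonzero w.p.1.

The maximum of $\|w\|$ over the support is thus positive. It is a continuous
function of the true initial state, of $\bar x_0$ and of $h$, which range over
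compact sets. So it is at least some $c>0$. Since $\llo>0$, for a large fixed $T$
the maximising path has a continuation with $\|J_{T-j}(\bar x_j)w\|>4K$. One of the
two signs then gives $\|\Omega\|>4K$, which proves \eqref{floor}.

\emph{Conclusion.} By \eqref{floor},
$\E[V_{t+T}\mid\F_t]\le(1-p_0+p_02^{-s})V_t$ on $\{\|\Delta_t\|<K\delta\}$. Together
with Step 2, this gives $\E[V_{t+T}\mid\F_t]\le\gamma_1V_t+C$ in all cases, with
$\gamma_1<1$. Iterate, and use \eqref{onestep} for the remaining steps.
\end{proof}

Define the vector $M_n(\theta)\in\R^q$ by
\[
M_{i,n}(\theta)\triangleq\theta^\T H_{i,n}(\theta)
 =\sum_{t=1}^n\alpha_{i,t}\hat N_t(\theta)\,e_1^\T x_{i,t-1}(\theta),
 \qquad i=1,\dots,q .
\]
Since $R_{i,n}$ is bounded and $H_{i,n}$ lies in its range,
\begin{equation}\label{SM}
\|S_i(\theta)\|\ge c\,|M_{i,n}(\theta)|/n .
\end{equation}
The \emph{energy} at time $t$ of a probability measure $\nu$ on $B_r(\theta^*)$ is
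\[
\En_t(\nu)\triangleq\sum_{i=1}^q\iint V_{i,t}(\theta,\theta')\,\nu(d\theta)\,\nu(d\theta').
\]
As $s<1$, the uniform law on a ball of radius $\varrho$ has energy at most
$Cq\varrho^{-s}$.

\begin{lemma}\label{l:steer}
There are $\ell\ge1$ and $r,c_*,C>0$, independent of $q$, with the following
property. Let the unit vector $a\in\R^q$ and the probability measure $\nu$ on
$B_r(\theta^*)$ be $\F_t$-measurable, with $\En_t(\nu)<\infty$. For each $k\ge1$
there are an $\F_{t+k\ell}$-measurable probability measure $\nu'$, with support
contained in that of $\nu$, and an $\F_{t+k\ell}$-measurable variable $\Xi$ such that
\begin{align*}
a^\T\big(M_{t+k\ell}(\theta)-M_t(\theta)\big)&\ge\Xi
 \quad\text{on the support of }\nu',\\
\E[\Xi\mid\F_t]&\ge c_*k\ell-C\log(2+\En_t(\nu)),\\
\E[\En_{t+k\ell}(\nu')\mid\F_t]&\le2^{-k}\En_t(\nu)+Cq .
\end{align*}
\end{lemma}
\begin{proof}
We first treat one block, of even length $\ell\ge2n_a$. Expectations are
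conditional on $\F_t$. In Steps 1 and 2, constants do not depend on $\ell$. Put
\[
Z(\theta)\triangleq a^\T(M_{t+\ell}(\theta)-M_t(\theta)),\qquad
X\triangleq Z-\nu(Z),\qquad
\En^a\triangleq\sum_ia_i^2\iint V_{i,t}\,d\nu\,d\nu,
\]
where $\nu(Z)$ is the mean of $Z$ under $\nu$. Note that $\En^a\le\En_t(\nu)$.

\emph{Step 1: low energy gives variance.} As in Lemma~\ref{l:sums}, $Z(\theta)$ is
centred and sub-Gaussian with variance factor $C\ell$. Hence $\E\,\nu(Z)=0$,
$\E\,\nu(X^2)\le C\ell$ and $\E\,\nu(X^4)\le C\ell^2$.

Use the notation $\Delta_{i,t}$ and $D_{i,t}$ of the previous proof. The increment
of $M_{i,\cdot}(\theta')-M_{i,\cdot}(\theta)$ at time $u$ is $\alpha_{i,u}$ times
the sum of $N_ue_1^\T\Delta_{i,u-1}$ and an $\F_{u-1}$-measurable term. By
orthogonality of the signs,
\[
\E(Z(\theta')-Z(\theta))^2\ge\E N_1^2\;\sum_ia_i^2\sum_{j=0}^{\ell-1}
 \E(e_1^\T\Delta_{i,t+j})^2 .
\]
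The other entries of the state are earlier predictions plus signed residuals.
Therefore
\[
D_{i,u}^2\le C\sum_{j=0}^{n_a-1}(e_1^\T\Delta_{i,u-j})^2+Cr^2 .
\]
Suppose that $\En^a\le\gamma^{-\ell/2}$ and $j\ge\ell/2$. Average over the future,
over $\nu\otimes\nu$, and over $i$ with weights $a_i^2$. By Lemma~\ref{l:repel} the
average of $V_{i,t+j}$ is at most $2C$. By Jensen's inequality, the average of
$D_{i,t+j}^2=V_{i,t+j}^{-2/s}$ is at least $(2C)^{-2/s}$. Reducing $r$ does not
change these constants, and for small $r$ we get $\E\,\nu(X^2)\ge c\ell$. By
H\"older's inequality, for some $c_1>0$,
\begin{equation}\label{spread}
\E\,\nu(|X|)\ge\frac{(\E\,\nu(X^2))^{3/2}}{(\E\,\nu(X^4))^{1/2}}\ge4c_1\sqrt\ell
 \qquad\text{if }\En^a\le\gamma^{-\ell/2}.
\end{equation}

\emph{Step 2: variance gives a gain.} For $\beta\in(0,1/2)$, let
$Q\triangleq\sup\{z:\nu\{Z\ge z\}\ge\beta\}$. Then $\nu\{Z\ge Q\}\ge\beta$ and
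$\nu\{Z>Q\}\le\beta$. We claim that $Q'\triangleq Q-\nu(Z)$ satisfies
\[
Q'\ge\tfrac12\nu(|X|)-3\sqrt{\beta\,\nu(X^2)} .
\]
Indeed, $\frac12\nu(|X|)=\nu(X^+)\le(Q')^++\sqrt{\beta\,\nu(X^2)}$, which proves the
claim if $Q'\ge0$. If $Q'<0$, use also
$(1-\beta)|Q'|\le\nu(X^-)=\nu(X^+)\le\sqrt{\beta\,\nu(X^2)}$.

Fix $\beta$, independent of $\ell$, so that
$3\,\E\sqrt{\beta\,\nu(X^2)}\le c_1\sqrt\ell$. By \eqref{spread},
\begin{equation}\label{gain}
\E Q\ge c_1\sqrt\ell\,\big(1-2\cdot\mathbf 1\{\En^a>\gamma^{-\ell/2}\}\big).
\end{equation}

\emph{Step 3: the energy stays low.} Let $\nu_1$ be $\nu$ conditioned on the closed
set $\{Z\ge Q\}$. Since $\nu_1\le\nu/\beta$, Lemma~\ref{l:repel} gives, for each $i$,
\[
\E\iint V_{i,t+\ell}\,d\nu_1\,d\nu_1\le
 C\beta^{-2}\gamma^\ell\iint V_{i,t}\,d\nu\,d\nu+C\beta^{-2}.
\]
Fix $\ell$ so large that $C\beta^{-2}\gamma^\ell\le1/2$ and
$\gamma^{\ell/2}(1+2C\beta^{-2})\le1/4$. Repeat the selection in $k$ successive
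blocks. Let $\nu'$ be the last measure, and let $\Xi$ be the sum of the $k$
thresholds $Q$. The first and third assertions follow.

After $l$ blocks, the mean of $\En^a$ is at most $2^{-l}\En_t(\nu)+2C\beta^{-2}$.
Once $2^l\ge\En_t(\nu)$, the indicator in \eqref{gain} therefore has mean at most
$1/4$, and the next threshold has mean at least $c_1\sqrt\ell/2$. Each earlier
threshold has mean at least $-c_1\sqrt\ell$. This gives the second assertion, with
$c_*=c_1/(2\sqrt\ell)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{t:chaos}}
Fix $q$ and a closed ball $\mathcal B\subset B_r(\theta^*)$ of positive radius. In
this proof, $O(\cdot)$ may depend on $q$ and $\mathcal B$. Let $\mu\in\R^q$ have all
entries equal to $c_*/(2\sqrt q)$, so that $\|\mu\|=c_*/2$. We show that w.p.1 there
is $\theta_\infty\in\mathcal B$ with
\begin{equation}\label{target}
M_n(\theta_\infty)/n\to\mu .
\end{equation}

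Put $t_j=\ell j(j+1)/2$. We construct $\F_{t_j}$-measurable measures $\nu_j$ with
nested supports, and points $z_j\in\R^q$, such that $\|M_{t_j}-z_j\|\le\sqrt q$ on
the support of $\nu_j$. Write $w_j\triangleq t_j\mu-z_j$. Let $\nu_0$ be uniform on
$\mathcal B$, and let $z_0=0$.

At stage $j\ge1$, apply Lemma~\ref{l:steer} to $\nu_{j-1}$, with $k=j$ and
$a=w_{j-1}/\|w_{j-1}\|$. If $w_{j-1}=0$, use any fixed unit vector. The range of
$M_{t_j}$ is covered by $O(j^{2q})$ closed unit cubes. Choose the first cube of
largest $\nu'$-probability, let $z_j$ be its centre, and let $\nu_j$ be $\nu'$
conditioned on its preimage. The energies $\En^{(j)}\triangleq\En_{t_j}(\nu_j)$
satisfy
\[
\E\,\En^{(j)}\le O(j^{4q})\big(2^{-j}\E\,\En^{(j-1)}+Cq\big),
\]
and hence $\E\,\En^{(j)}=O(j^{4q})$.

Evaluating $M$ at a point of the support of $\nu_j$ gives
$a^\T(z_j-z_{j-1})\ge\Xi-2\sqrt q$. Therefore
\[
\E[a^\T(w_j-w_{j-1})\mid\F_{t_{j-1}}]\le
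 -\tfrac12c_*j\ell+C\log(2+\En^{(j-1)})+2\sqrt q .
\]
By Markov's inequality, the right side is positive only with probability
exponentially small in $j$. We always have $\|w_j-w_{j-1}\|=O(j)$ and
$\|w_j\|=O(j^2)$. Expanding the square gives
\[
\E\|w_j\|^2\le\E\|w_{j-1}\|^2+O(j^2),\qquad\text{so}\qquad\E\|w_j\|^2=O(j^3).
\]
Thus $\sum_k\E\|w_{k^2}\|^2/k^8<\infty$, and $w_j/j^2\to0$ w.p.1 along the squares
$j=k^2$. Between consecutive squares $w_j$ changes by $O(k^3)$, so $w_j/t_j\to0$
w.p.1 along all $j$.

The supports of the $\nu_j$ are nested nonempty compact sets, so they have a common
point $\theta_\infty$. It satisfies \eqref{target} along $n=t_j$. It does so along
all $n$, because $M_n$ has bounded increments and $t_j/t_{j-1}\to1$.

By \eqref{SM} and \eqref{target}, $\liminf_n\|S_i(\theta_\infty)\|\ge c/\sqrt q$ for
$i=1,\dots,q$. By \eqref{S0},
$\limsup_n\|S_0(\theta_\infty)\|\le C\|\theta_\infty-\theta^*\|$. Hence there is
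$c'\in(0,r]$, independent of $m$ and $q$, such that $\theta_\infty$ is accepted for
all large $n$ whenever $\mathcal B\subset B_{c'/\sqrt q}(\theta^*)$. Apply this to
the countably many such balls with rational centre and radius.\qed

\subsubsection{Proof of Theorem \ref{t:size}(c)}
The hypothesis $1\le q\le cn$ allows us to assume that $n$ is large. Form $M_n$ from
$q'\le\min(m-1,n)$ trajectories, where $q'$ is chosen below. By Lemma~\ref{l:sums}
and an $L^{-n}$-net, there is $C_1$ such that, with probability at least $1-e^{-n}$,
\begin{equation}\label{l2}
\sup_{\theta\in\Theta_c}\|M_n(\theta)\|\le C_1n .
\end{equation}
This supremum is never larger than $Cn^{3/2}$. Put $c_2=c_*/(8C_1)$ and
$q'=\lceil q/c_2^2\rceil$. This $q'$ is admissible if the constant in the theorem is
small enough.

Let $\mathcal B$ be a ball of radius $\varrho=c_3/\sqrt q$ with centre at distance
$2\varrho$ from $\theta^*$, where $c_3\le r/3$. Apply Lemma~\ref{l:steer} at time $0$
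to the uniform law on $\mathcal B$, with $a=(1,\dots,1)/\sqrt{q'}$ and
$k=\lfloor n/\ell\rfloor$. The initial energy is $O(n^2)$, and the last $n-k\ell$
steps contribute $O(\sqrt n)$. Hence
\[
\E\max_{\theta\in\mathcal B}a^\T M_n(\theta)\ge c_*n/2 .
\]
So, with probability at least $c_2$, both \eqref{l2} holds and some
$\theta\in\mathcal B$ has $a^\T M_n(\theta)\ge c_*n/4$.

For this $\theta$, let $I$ be the set of $i$ with
$M_{i,n}(\theta)\ge c_*n/(8\sqrt{q'})$. The other indices contribute at most
$c_*n/8$ to $a^\T M_n(\theta)$. By the Cauchy--Schwarz inequality and \eqref{l2},
$c_*n/8\le C_1n\sqrt{|I|/q'}$, so $|I|\ge c_2^2q'\ge q$. By \eqref{SM}, these indices
satisfy $\|S_i(\theta)\|\ge c_4/\sqrt q$, with $c_4$ independent of $c_3$.

By \eqref{S0} and Lemmas~\ref{l:pe} and \ref{l:sums}, with probability at least
$1-c_2/2$ we have $\|S_0\|\le C\varrho+C/\sqrt n$ throughout $\mathcal B$. This is
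less than $c_4/\sqrt q$ if $c_3$ and $q/n$ are small. Then $\theta$ is accepted, and
$\rad_n\ge\varrho$ with probability at least $c_2/2$.\qed

\subsection{Proof of Proposition \ref{prop}}
(a) In the first case, $F_\theta(\cdot,u)$ is bi-Lipschitz on any fixed box,
uniformly in bounded $u$ and in $\theta$ near $\theta^*$. In the second case,
consider the divided difference
\[
v\mapsto\int_0^1\partial_yF_\theta\big(x+v+\tau(x'-x),u\big)\,d\tau .
\]
At $\theta^*$ it is analytic and not identically zero, for all $x,x'$ and all $u$ in
the support. By compactness, the relevant set of $(v,x,x',u,\theta)$, with $\theta$
near $\theta^*$, is covered by finitely many boxes. On each of them, either the
function or one of its first $k$ derivatives in $v$ is bounded away from zero, for
some fixed $k$. By the sublevel estimate, its modulus at $v=N_1$ is at most
$\varepsilon$ with probability at most $C\varepsilon^{1/k}$. Any $s_0<1/k$ will do.

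(b) By \eqref{neg}, the chain is a Feller chain on a compact space, and
$(x,w)\mapsto\E\log\|J_1(x)w\|$ is continuous. Let $\lambda$ be the stationary mean
of this function. By unique ergodicity, $\ell^{-1}\E\log\|J_\ell(x)w\|\to\lambda$
uniformly in $x$ and unit $w$. Thus $\llo=\lambda$. Given $\varepsilon>0$, fix
$\ell$ for which these means are at most $\lambda+\varepsilon$. The increments of
$\log\|J_tw\|$ over blocks of length $\ell$ have bounded conditional variance, so
\[
\E\big(\log\|J_{T\ell}(x)w\|-(\lambda+\varepsilon)T\ell\big)^+=O(\sqrt T)
\]
uniformly. Since $\|J\|\le\sqrt{n_a}\max_j\|Je_j\|$, we obtain
$\lup\le\lambda+\varepsilon$.\qed

\section{Main Theoretical Tools for the Proofs}

\paragraph{Hoeffding's lemma and Azuma's inequality.}
If $|\xi|\le b$, then
$\E[e^{s\xi}\mid\mathcal G]\le\exp(s\,\E[\xi\mid\mathcal G]+s^2b^2/2)$ for all real
$s$. Consequently, a sum of $T$ adapted terms bounded by $b$ exceeds the sum of
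their conditional means by $z>0$ with probability at most $\exp(-z^2/(2Tb^2))$.

\paragraph{Kingman's theorem \cite{Kingman}.}
Let $\vartheta$ be an ergodic measure-preserving map. If $|Z_T|\le CT$ and
$Z_{T+T'}\le Z_T+Z_{T'}\circ\vartheta^T$, then $Z_T/T$ converges to a constant,
w.p.1 and in mean.

\paragraph{Unique ergodicity.}
If a Feller kernel $P$ on a compact metric space has exactly one stationary law
$\mu$, then $\ell^{-1}\sum_{t<\ell}P^tg\to\mu(g)$ uniformly, for every continuous
$g$. Indeed, every limit point of the averaged laws, along any sequence of initial
points, is stationary.

\paragraph{Sublevel estimate \cite{CCWr}.}
If $k\ge1$ and $|g^{(k)}|\ge1$ on an interval, then the subset of that interval on
which $|g|\le\varepsilon$ has length at most $C_k\varepsilon^{1/k}$.

\begin{thebibliography}{99}\small
\bibitem{BS} P.~H. Baxendale and D.~W. Stroock. Large deviations and stochastic
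flows of diffeomorphisms. \emph{Probab. Theory Related Fields} 80, 1988.
\bibitem{Berliner} L.~M. Berliner. Likelihood and Bayesian prediction of chaotic
systems. \emph{J. Amer. Statist. Assoc.} 86, 1991.
\bibitem{Blackwell} D. Blackwell. An analog of the minimax theorem for vector
payoffs. \emph{Pacific J. Math.} 6, 1956.
\bibitem{CCWr} A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput
and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12, 1999.
\bibitem{CWCC} A. Car\`e, E. Weyer, B.~Cs. Cs\'aji and M.~C. Campi. Signed-Perturbed
Sums estimation of ARX systems: exact coverage and strong consistency.
arXiv:2402.11528, 2024.
\bibitem{Cs16} B.~Cs. Cs\'aji. Score permutation based finite sample inference for
generalized autoregressive conditional heteroskedasticity (GARCH) models.
\emph{AISTATS}, 2016.
\bibitem{CCW15} B.~Cs. Cs\'aji, M.~C. Campi and E. Weyer. Sign-Perturbed Sums: a new
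system identification approach for constructing exact non-asymptotic confidence
regions in linear regression models. \emph{IEEE Trans. Signal Process.} 63, 2015.
\bibitem{DWC} M. Dalai, E. Weyer and M.~C. Campi. Parameter identification for
nonlinear systems: guaranteed confidence regions through LSCR. \emph{Automatica}
43, 2007.
\bibitem{DKK} D. Dolgopyat, V. Kaloshin and L. Koralov. Sample path properties of
the stochastic flows. \emph{Ann. Probab.} 32, 2004.
\bibitem{DS} D. Duffie and K.~J. Singleton. Simulated moments estimation of Markov
models of asset prices. \emph{Econometrica} 61, 1993.
\bibitem{FK} H. Furstenberg and Y. Kifer. Random matrix products and measures on
projective spaces. \emph{Israel J. Math.} 46, 1983.
\bibitem{Kingman} J.~F.~C. Kingman. The ergodic theory of subadditive stochastic
processes. \emph{J. Roy. Statist. Soc. B} 30, 1968.
\bibitem{KVS} S. Kolumb\'an, I. Vajk and J. Schoukens. Perturbed datasets methods for
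hypothesis testing and structure of corresponding confidence sets.
\emph{Automatica} 51, 2015.
\bibitem{MN} K. McGoff and A.~B. Nobel. Empirical risk minimization and complexity
of dynamical models. \emph{Ann. Statist.} 48, 2020.
\bibitem{Ribeiro} A.~H. Ribeiro, K. Tiels, J. Umenberger, T.~B. Sch\"on and
L.~A. Aguirre. On the smoothness of nonlinear system identification.
\emph{Automatica} 121, 2020.
\bibitem{Simch} M. Simchowitz, H. Mania, S. Tu, M.~I. Jordan and B. Recht. Learning
without mixing: towards a sharp analysis of linear system identification.
\emph{COLT}, 2018.
\bibitem{SC24} S. Szentp\'eteri and B.~Cs. Cs\'aji. Sample complexity of the
Sign-Perturbed Sums method. arXiv:2409.01243, 2024.
\bibitem{SKC} S. Szentp\'eteri, P. Kov\'acs and B.~Cs. Cs\'aji. Non-asymptotic
confidence regions for separable nonlinear models. arXiv:2610.39549, 2026.
\bibitem{Volpe} V. Volpe, B.~Cs. Cs\'aji, A. Car\`e, E. Weyer and M.~C. Campi.
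Sign-Perturbed Sums (SPS) with instrumental variables for the identification of
ARX systems. arXiv:1509.04774, 2015.
\bibitem{WCC17} E. Weyer, M.~C. Campi and B.~Cs. Cs\'aji. Asymptotic properties of
SPS confidence regions. \emph{Automatica} 82, 2017.
\bibitem{Wood} S.~N. Wood. Statistical inference for noisy nonlinear ecological
dynamic systems. \emph{Nature} 466, 2010.
\end{thebibliography}
\end{document}
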